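# Tight Bounds for Certified Graph Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified graph unlearning, introduced by Chien, Pan and Milenkovic, removes a node feature, an edge or a node from a trained graph model with one Newton step. Its guarantee rests on a gradient residual bound of order $S^2/(\lambda^4m)$. Here $\lambda$ is the regularization, $m$ is the number of training nodes, and $S$ equals $d$, $K$ or $Kd$ for the three requests, where $d$ is the degree of the unlearned node and $K$ is the depth. We determine how far this bound can be improved.

Under the original assumptions, it is tight in all four parameters simultaneously. For the logistic loss, the correct order is $S^2/(\lambda^2m)$ as long as $\lambda\ge(S/m)^{2/3}$. Polylogarithmically below this threshold, unlearning one edge can flip the predictions on half of the training set, although retraining flips none of them. For unstructured data, the update remains accurate down to $\lambda=1/m$. Finally, we optimize over the graph normalization. For fixed $K$ and $\lambda$, the factor $d^2$ in node unlearning can be reduced to $\log^2d$, and no normalization that gives every edge its Metropolis weight can do better.

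## 1 Introduction

A model trained on user data may have to forget part of that data on request. Retraining achieves this, but it is expensive. Certified removal [2] instead corrects the model by one Newton step and masks the remaining error with noise. The error is measured by the *gradient residual*, and the noise is chosen in proportion to a bound on it.

Chien, Pan and Milenkovic [1] extended this approach to simple graph convolutions (SGC) [3], where one request can change the embeddings of many nodes. They point out two weaknesses of their worst-case bounds [1, Section 5]. The bounds contain a factor $1/\lambda^4$, which equals $10^8$ at their default regularization. The bounds also grow quadratically with the degree, so hubs have to be excluded from unlearning. It was not known whether these weaknesses come from the analysis, from the choice of normalization, or from the problem itself.

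We resolve both questions. First, we construct instances that attain all three SGC bounds of [1]. Second, we find the correct order for the logistic loss and locate the regularization at which the update breaks down. This separates graph unlearning from unstructured unlearning. Third, we prove a logarithmic lower bound on the cost of unlearning a hub under any normalization that uses every edge, and we construct a normalization that attains it. The results are summarized below. The parameter ranges are given in Section 4, and the proofs are in the Appendix.

| Setting | Worst-case gradient residual |
|---|---|
| Assumptions of [1] | $\Theta(S^2/(\lambda^4m))$ |
| Nonnegative losses that are $O(1)$ at zero | $\Theta(S^2/(\lambda^3m))$ |
| Logistic loss, $\lambda\ge(S/m)^{2/3}$ | $\Theta(S^2/(\lambda^2m))$ |
| Logistic loss, $\lambda$ polylogarithmically smaller | $\Theta(m)$ |
| Node unlearning, best normalization, fixed $K,\lambda$ | $\Theta(\log^2d/m)$ |

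## 2 Related Works

**Certified graph unlearning.** The framework of [1] was followed by methods for batches of edges [4], for more general requests [5] and for approximate propagation [6]. These works prove upper bounds. The closest is ScaleGUN [6], which treats the symmetric normalization. Its residual bounds grow polynomially with the feature dimension and, for node requests, with the degree. They decay as $m^{-1/2}$. We know of no earlier matching lower bound for graph unlearning.

**Newton updates for unstructured data.** Recent works study the optimization complexity [8], the number of Newton steps [9] and the noise calibration [10] of second-order unlearning. In that setting a request leaves the other training points unchanged, so the effect behind our lower bounds is absent. Our upper bound for the logistic loss uses the self-concordance inequality of Bach [7].

**Node differential privacy and graph normalization.** Hubs are also a central obstacle to node privacy. Raskhodnikova and Smith [11] stabilize degrees with a regularized fractional flow, and stable projections to bounded-degree graphs are studied in [12, 13]. We borrow the idea of fractional degree bounding from this literature. Those constructions fix one degree threshold and may discard edges above it. A normalization has to serve all degrees at once, and this is the source of our logarithmic lower bound. The scaling equation we use is the matching equilibrium of Choo and Siow [14], with damping as in unbalanced Sinkhorn scaling [15]. Metropolis weights are standard in distributed averaging [16].

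## 3 Preliminaries

**Notation.** Graphs are finite, simple and undirected. Node $u$ has degree $d_u$. We write $\tilde{\mathbf A}=\mathbf A+\mathbf I$ for the adjacency matrix with self-loops and $\tilde{\mathbf D}$ for its degree matrix. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the sum of the absolute values of all entries. The sigmoid is denoted by $\sigma$. The symbols $c,\lambda_0$ denote small positive absolute constants. Asymptotic notation hides only absolute constants, unless a parameter is declared fixed.

**The model.** The embeddings $\mathbf z_i$ are the rows of $\mathbf P^K\mathbf X$, where $\mathbf X$ is the feature matrix. Until Section 4.3 we take $\mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$, as in [1]. The trained model $\mathbf w^\star$ minimizes
$$L(\mathbf w,\mathcal D)=\sum_{i\in T_r}\Big(\ell(\mathbf z_i^T\mathbf w,y_i)+\frac\lambda2\|\mathbf w\|^2\Big),$$
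where $T_r$ is the training set. We use Assumption 4.2 of [1] with normalized constants.

**Assumption 3.1.** All feature vectors have norm at most $1$. In its first argument, the loss satisfies $|\ell'|\le1$ and $0\le\ell''\le\gamma_1\le1$, and $\ell''$ is $1$-Lipschitz.

A loss is *$B$-bounded* if $\ell\ge0$ and $\ell(0,y)\le B$ for every label $y$. The logistic loss $\ln(1+e^{-ys})$ is $(\ln2)$-bounded and has $\gamma_1=1/4$.

**The unlearning mechanism.** A request erases the features and label of a node, deletes an edge, or deletes a node. Primes denote quantities after the request, and $m$ is the number of training nodes that remain. The mechanism of [1] returns
$$\mathbf w^-=\mathbf w^\star+\mathbf H^{-1}\Delta,\qquad \mathbf H=\nabla^2L(\mathbf w^\star,\mathcal D'),\qquad \Delta=\nabla L(\mathbf w^\star,\mathcal D)-\nabla L(\mathbf w^\star,\mathcal D').$$
Its gradient residual is $R=\|\nabla L(\mathbf w^-,\mathcal D')\|$. The *displacement* of the request is $\Gamma=\sum_{i\in T_r'}\|\mathbf z_i-\mathbf z_i'\|$.

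Let $d\ge1$ be the degree of the unlearned node. Set $S=d$ for node feature unlearning, $S=K$ for edge unlearning and $S=Kd$ for node unlearning. The proofs of Theorems 4.3–4.5 in [1] bound $\Gamma$ by $d+1$, $4K$ and $K(2d+1)$, respectively, whether or not the unlearned node is labeled. For $\lambda\le1$, their results therefore read
$$\Gamma\le4S,\qquad R=O\big(S^2/(\lambda^4m)\big).\tag{1}$$
To avoid rounding in the lower bounds, we take $d$ even and $m$ divisible by $4$.

## 4 Limits of Certified Graph Unlearning

### 4.1 Unlearning SGC with general losses

We begin with an upper bound that keeps the norm of the model explicit.

**Proposition 4.1.** Suppose that Assumption 3.1 holds and that $\mathbf P,\mathbf P'$ are nonnegative with row sums at most $1$. Let
$$\nu=\frac{2+(1+\gamma_1\|\mathbf w^\star\|)\Gamma}{\lambda m}.$$
Then $R\le m\min\{\nu^2/2,4\}$. For the logistic loss, we also have $R\le\lambda m(e^\nu-1-\nu)/4$. Moreover, $\|\mathbf w^\star\|\le1/\lambda$, and $\|\mathbf w^\star\|\le\sqrt{2B/\lambda}$ if the loss is $B$-bounded.

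**Theorem 4.2.** Let $K\ge2$, $\lambda\le\lambda_0$, $3\le B\le1/\lambda$ and $m\ge S\sqrt B\,\lambda^{-3/2}$. For each of the three request types, the supremum of $R$ over all instances with a $B$-bounded loss satisfying Assumption 3.1 is
$$\Theta\!\left(\frac{B\,S^2}{\lambda^3m}\right).$$

Taking $B=1/\lambda$ shows that (1) cannot be improved in $K$, $d$, $\lambda$ or $m$. For smaller $m$ than the theorem allows, the displayed expression exceeds $m$, which is the order of the trivial bound.

The construction uses two features, and the weight on the first is large. The request spreads a change of total size about $S$ in this feature over about $S\|\mathbf w^\star\|$ training nodes. Each embedding barely moves, but each score moves by a constant. Every one of these nodes then changes the gradient in the second feature by a constant. One edge can thus act like $K\|\mathbf w^\star\|$ deleted training points. The condition $K\ge2$ is needed: for $K=1$, a request changes only $O(S)$ embeddings, so $\|\Delta\|=O(S)$.

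### 4.2 Unlearning SGC with the logistic loss

**Theorem 4.3.** Let $K\ge2$ and $\lambda\le\lambda_0$. For the logistic loss and each of the three request types, the following hold.

1. If $m\ge S\lambda^{-3/2}$, the supremum of $R$ is $\Theta\big(S^2/(\lambda^2m)\big)$.
2. If $320S\le m\le cS\lambda^{-3/2}/\ln^2(1/\lambda)$, there is an instance with $R\ge m/4$. In it, $\mathbf w^-$ misclassifies $m/2$ training nodes that both $\mathbf w^\star$ and the retrained model classify correctly.

Without a graph we have $\Gamma=0$, and Proposition 4.1 gives $R=O(1/(\lambda m))$ for all $\lambda\ge1/m$. Now let $\lambda=m^{-\alpha}$ with $2/3<\alpha<1$. As $m$ grows, the residual of every unstructured request tends to zero. In contrast, one edge request in a two-hop SGC can leave a residual of $m/4$.

### 4.3 Unlearning hubs with the best normalization

The matrix $\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$ was selected in [1] because it gave better bounds than the other degree normalizations. We ask what the best possible selection achieves. Some constraint is necessary, since $\mathbf P=\mathbf I$ ignores the graph.

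A *rule* assigns a matrix $\mathbf P$ to every graph. We call it *admissible* if $\mathbf P$ vanishes wherever $\tilde{\mathbf A}$ does, has row sums at most $1$, and satisfies
$$\mathbf P_{uv}\ge\frac1{1+\max\{d_u,d_v\}}\qquad\text{whenever }\tilde{\mathbf A}_{uv}=1.\tag{2}$$
On an edge, the right-hand side is the Metropolis weight. It is the smallest weight that the edge receives from any of the normalizations $\tilde{\mathbf D}^{-a}\tilde{\mathbf A}\tilde{\mathbf D}^{a-1}$, $0\le a\le1$. An admissible rule coincides with SGC on regular graphs. It need not be local, permutation equivariant or efficiently computable.

**Theorem 4.4.** Let $K\ge1$, $d\ge4(K+1)$, $\lambda\le\lambda_0$ and $m\ge32d^3/\lambda$. Put $r=\lfloor\log_{K+1}(d/4)\rfloor$. For every admissible rule, there are a logistic regression instance of maximum degree at most $d$ and a node unlearning request with
$$\Gamma\ge\frac r{16e},\qquad R=\Omega\!\left(\frac{r^2}{\lambda m}\right).$$

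A rule can be tailored to any one pair of graphs, so the proof uses a long sequence of node insertions and deletions. Along this sequence, a typical node passes through $\Omega(r)$ degree scales. At each scale, (2) forces it to put constant weight on a group of nodes that is absent shortly before or after. Its row therefore moves by $\Omega(r)$ in total, while the sequence has only one step per node.

**Theorem 4.5.** There is an admissible rule with symmetric, doubly stochastic matrices such that
$$\Gamma\le1,\qquad\Gamma\le240K,\qquad\Gamma\le240K\log_2(d+1)$$
for node feature, edge and node unlearning, respectively. Hence the upper bounds of Theorems 4.2 and 4.3(1) hold with $S$ replaced by $1$, $K$ and $K\log_2(d+1)$. For graphs with at most $n$ nodes, a rule with the same guarantees up to constants can be computed in $O((n+|\mathcal E|)\log^3n)$ real operations, where $\mathcal E$ is the edge set.

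For fixed $K$ and $\lambda\le\lambda_0$ and for large $m$, the optimal residual of node unlearning is therefore $\Theta(\log^2d/m)$.

Double stochasticity alone is not enough. If a hub is joined to all nodes of a perfect matching, deleting it moves $d/2$ Metropolis weights from $1/3$ to $1/2$. Our rule avoids this by letting each node discount its overloaded neighbors when it measures its own degree. This is done separately at every dyadic scale. A deleted node has constant influence on each scale below its degree, and geometrically decreasing influence above it.

## 5 Practical Aspects of the Bounds

**A numerical comparison.** Proposition 4.1 applies to the mechanism of [1] without modification. Consider edge unlearning with the logistic loss and the PubMed parameters of [1], namely $K=2$, $\lambda=10^{-2}$ and $m=18{,}217$. Theorem 4.4 of [1] bounds $R$ by about $5{,}900$. Proposition 4.1, with $\Gamma\le8$, gives $R<0.83$.

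**Noisy training.** Like the residual bounds of [1], ours are stated for the unperturbed objective. Adding a term $\mathbf b^T\mathbf w$ moves $\mathbf w^\star$ by at most $\|\mathbf b\|/(\lambda m)$. The two bounds in terms of $\nu$ then hold for the perturbed objective once $\nu$ is increased by $(\lambda+\gamma_1\Gamma)\|\mathbf b\|/(\lambda m)^2$.

**Data-dependent bounds.** Our lower bounds concern the true residual. They therefore also apply to every valid data-dependent bound on it, including the one that triggers retraining in [1].

## 6 Conclusion

The SGC bounds of certified graph unlearning are optimal under their stated assumptions. For logistic regression, exactly two powers of $1/\lambda$ can be removed, and the update breaks down near $\lambda=(S/m)^{2/3}$. The polynomial cost of unlearning a hub comes from the normalization, but a logarithmic cost remains under every admissible rule.

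## Appendix

### A.1 Limitations and future research directions

**Other mechanisms.** The residual lower bounds concern the one-step Newton mechanism. Some restriction is unavoidable, since retraining has zero residual.

**Joint dependence for hubs.** Theorems 4.4 and 4.5 match in $d$ and $m$. We have not determined the optimal joint dependence on $K$ and $\lambda$ when the rule is also free.

**Accuracy.** We have not optimized constants or run experiments. In particular, the predictive accuracy of the new rule on irregular graphs is untested.

### A.2 Proof of Proposition 4.1

All embeddings have norm at most $1$. The equation $\nabla L(\mathbf w^\star,\mathcal D)=0$ gives $\|\mathbf w^\star\|\le1/\lambda$. For a $B$-bounded loss, $L(\mathbf w^\star,\mathcal D)\le L(\mathbf 0,\mathcal D)$ gives $\lambda\|\mathbf w^\star\|^2/2\le B$.

As in [1], a removed training node contributes at most $2$ to $\|\Delta\|$. A remaining one contributes at most $(1+\gamma_1\|\mathbf w^\star\|)\|\mathbf z_i-\mathbf z_i'\|$. Thus $\|\Delta\|\le\lambda m\nu$. Since $\mathbf H\succeq\lambda m\mathbf I$, the step $\mathbf v=\mathbf H^{-1}\Delta$ has norm at most $\nu$.

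Put $t_i=\mathbf z_i'^T\mathbf w^\star$ and $\delta_i=\mathbf z_i'^T\mathbf v$, and suppress the labels. Since $\nabla L(\mathbf w^\star,\mathcal D')+\mathbf H\mathbf v=0$,
$$\nabla L(\mathbf w^-,\mathcal D')=\sum_{i\in T_r'}\big[\ell'(t_i+\delta_i)-\ell'(t_i)-\ell''(t_i)\delta_i\big]\mathbf z_i'.$$
Each bracket has absolute value at most $\nu^2/2$, so $R\le m\nu^2/2$. Also, $\|\Delta\|=\|\nabla L(\mathbf w^\star,\mathcal D')\|\le2m$. Hence $R\le m+\lambda m\|\mathbf w^-\|\le2m+\|\Delta\|\le4m$.

The logistic loss satisfies $|\ell'''|\le\ell''$, and hence $|\ell''(t+\delta)-\ell''(t)|\le\ell''(t)(e^{|\delta|}-1)$ [7]. By integration, the $i$-th bracket has absolute value at most $\ell''(t_i)\delta_i^2(e^\nu-1-\nu)/\nu^2$. Finally,
$$\sum_i\ell''(t_i)\delta_i^2=\Delta^T\mathbf H^{-1}(\mathbf H-\lambda m\mathbf I)\mathbf H^{-1}\Delta\le\frac{\|\Delta\|^2}{4\lambda m}\le\frac{\lambda m\nu^2}4,$$
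because $(x-\lambda m)/x^2\le1/(4\lambda m)$ for all $x>0$. ∎

### A.3 Proof of Theorem 4.2

By (1), we have $\nu\le12S\sqrt B/(\lambda^{3/2}m)$, so Proposition 4.1 gives the upper bound. The lower bound uses the following lemma.

**Lemma A.1.** Let $K\ge2$, let $N\ge4$ be an integer, and let $|\theta|\le1/(400N)$ and $|\beta|\le1/2$. For each request type there are a graph, features in the unit ball of $\mathbb R^2$, and a request that changes the embeddings of $NS$ remaining nodes from $(\theta,\beta)$ to $(0,\beta)$.

Whenever we use this lemma, those $NS$ nodes are the only training nodes of its graph. All further training nodes are isolated, so their embeddings equal their features.

Define a smoothed hinge $h$ by $h(s)=0$ for $s\ge0$ and $h''(s)=\max\{0,1-|s+1|\}$. Then $h'(s)=-s^2/2$ on $[-1,0]$, and $h'(s)=-1$ for $s\le-2$. The loss $\ell(s,y)=h(s-y)$ with labels $y\in\{0,B\}$ is $B$-bounded and satisfies Assumption 3.1.

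Set $a=\frac14\sqrt{B/\lambda}$, $N=\lfloor a/400\rfloor$ and $k=NS$. For small $\lambda_0$ we have $N\ge4$ and $aS/800\le k\le\lambda m/1600$. Also, $4\lambda a\le1$. Use the following training set, whose first row comes from Lemma A.1.

| Number of nodes | Embedding | Label | Argument of $h$ at $\mathbf w=(a,0)$ |
|---|---|---|---|
| $k$ | $(-1/a,\,1/2)\to(0,\,1/2)$ | $0$ | $-1\to0$ |
| $k$ | $(1/(2a),\,-1/4)$ | $B$ | $1/2-B\le-5/2$ |
| $m/4$ | $(4\lambda a,\,0)$ | $B$ | $-3B/4<-2$ |
| $3m/4-2k$ | $(0,\,1)$ | $0$ | $0$ |

Before the request, the gradients of the first two rows cancel at $(a,0)$. The third row cancels the regularizer, and the fourth contributes zero. Hence $\mathbf w^\star=(a,0)$.

After the request, $h''$ vanishes at every listed argument, so $\mathbf H=\lambda m\mathbf I$. With $\tau=k/(4\lambda m)\le1$, we get $\mathbf w^-=(a+2\tau/a,\,-\tau)$.

Consider the second coordinate of $\nabla L(\mathbf w^-,\mathcal D')$. The argument in the second row has increased by $\tau/a^2+\tau/4\le1/2$. That row therefore still contributes $k/4$, which cancels the regularizer. The first row contributes a nonpositive amount and the third contributes zero. The last row has at least $m/2$ nodes, each contributing $-\tau^2/2$. Therefore
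$$R\ge\frac{m\tau^2}4=\frac{k^2}{64\lambda^2m}=\Omega\!\left(\frac{BS^2}{\lambda^3m}\right).\qquad∎$$

### A.4 Proof of Theorem 4.3

If $m\ge S\lambda^{-3/2}$, then $\nu\le12S/(\lambda^{3/2}m)\le12$. Proposition 4.1 gives $R=O(\lambda m\nu^2)=O(S^2/(\lambda^2m))$.

For the lower bounds, write $\phi(s)=\ln(1+e^{-s})$, so that $\phi'(s)=-\sigma(-s)$. We need a one-dimensional estimate.

**Lemma A.2.** Let $1\le k\le\lambda m/1000$, $m_0=\lceil4\lambda m\rceil$, $|g|\le k$ and $\zeta_1,\dots,\zeta_k\in[-1,1]$. There is $\rho\in[0,1]$ with $m_0\rho\phi'(\rho)+g+\lambda m=0$. The function
$$f(u)=m_0\phi(\rho u)+\sum_{i=1}^k\phi(\zeta_iu)+\frac{\lambda m}2u^2$$
then has $f'(1)=\sum_i\zeta_i\phi'(\zeta_i)-g$. One Newton step from $u=1$ ends at a point $u^-$ with $|f'(u^-)|\ge f'(1)^2/(1800\lambda m)$.

**Common construction.** All labels are $+1$. This is only for convenience, since negating both the label and the feature of an isolated node leaves its loss unchanged.

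Let $a=1/(6\sqrt\lambda)$. Below we choose $N\le a/1200$ with $k=NS\le m/80$, a number $M\in[0,3]$, and numbers $\beta,t$. Apply Lemma A.1 with $\theta=-M/a$. Add $m/4$ isolated nodes with feature $(\rho_1,0)$. All other training nodes have first coordinate zero, and those not specified below have zero features.

The first coordinate of $\nabla L((a,t),\mathcal D)$ equals
$$-\frac m4\rho_1\sigma(-\rho_1a)+\frac{kM}a\sigma(M-\beta t)+\frac m{36a}.$$
It is positive at $\rho_1=0$. It is negative at $\rho_1=1/a$, since $\sigma(-1)/4>3/80+1/36$. Choose $\rho_1$ so that it vanishes. This does not affect the second coordinate. Thus $\mathbf w^\star=(a,t)$ as soon as the second coordinate also vanishes.

After the request, every training embedding has at most one nonzero coordinate. The objective is then a function of $w_1$ plus a function $f(w_2)$. Consequently, $w_2^-$ is the Newton iterate for $f$ from $t$, and $R\ge|f'(w_2^-)|$.

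**Part 1.** Take $N=\lfloor a/1200\rfloor$, $M=t=1$ and $\beta=1/2$. Then $aS/2400\le k\le\lambda m/7200$. Apply Lemma A.2 with $\zeta_i=1/2$ and $g=\frac k2\phi'(-1/2)$, and add $m_0$ isolated nodes with feature $(0,\rho)$. The equation for $\rho$ says that the second coordinate of the gradient vanishes. Since $f'(1)=\frac k2\tanh(1/4)\ge k/9$, we obtain
$$R=\Omega\big(k^2/(\lambda m)\big)=\Omega\big(S^2/(\lambda^2m)\big).$$

**Part 2.** Take $t=2\ln(1/\lambda)$, $\beta=1/t$ and $N=\lfloor\min\{a/1200,\,m/(80S)\}\rfloor\ge4$. For small $c$ and $\lambda_0$,
$$k\ge\min\{aS/2400,\ m/160\}\ge8\lambda mt^2.$$
Add $m/2$ isolated nodes with feature $(0,1)$ and $k$ isolated nodes with feature $(0,-1/t)$. The second coordinate of the gradient vanishes exactly when
$$\sigma(M-1)-\sigma(1)=\frac tk\Big(\lambda mt-\frac m2\sigma(-t)\Big).$$
The right-hand side lies in $[0,1/8]$, because $\sigma(-t)\le\lambda^2$. Since $\sigma(2)-\sigma(1)>1/8$, there is a solution $M\in[2,3]$.

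Up to an additive constant, $f(u)=\frac m2\phi(u)+k\phi(u/t)+k\phi(-u/t)+\frac{\lambda m}2u^2$. Using $\phi''(t)\le\lambda^2$ and $2\phi''(1)-\tanh(1/2)<-1/16$, we find
$$tf''(t)-f'(t)\le\frac m2(t+1)\lambda^2-\frac k{16t}\le\lambda^2mt-\frac{\lambda mt}2<0.$$
Hence $w_2^-=t-f'(t)/f''(t)<0$. By convexity, $f'(w_2^-)\le f'(0)=-m/4$, so $R\ge m/4$.

The minimizer of $f$ is positive because $f'(0)<0$, and $w_2^\star=t$ is positive as well. Thus, of the three models, only $\mathbf w^-$ misclassifies the $m/2$ nodes with feature $(0,1)$. ∎

### A.5 Proof of Theorem 4.4

**The host graph.** Let $q=K+1$. For each $T\in\{0,\dots,4^r-1\}$, create two groups $\mathcal A_T$ and $\mathcal B_T$, each with nodes numbered $0,\dots,q^r-1$. Let $T_1,\dots,T_r$ be the base-$4$ digits of $T$, most significant first. Join node $i$ of $\mathcal A_T$ to node $i'$ of $\mathcal B_{T'}$ by an edge of *level* $j$ if

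- $T$ and $T'$ differ only in digit $j$, with $T_j\in\{0,1\}$ and $T_j'\in\{2,3\}$, and
- $\lfloor i/q^j\rfloor=\lfloor i'/q^j\rfloor$.

The edges of level $j$ form disjoint complete bipartite *blocks* with $2q^j$ nodes on each side. All degrees are at most $2(q+\dots+q^r)\le4q^r\le d$. The number of nodes is $n_0=2(4q)^r\le2q^{3r}\le d^3/32$.

**The sequence.** For $0\le t\le4^r$, let $\mathcal G_t$ be the subgraph induced by the groups $\mathcal A_T$ with $T<t$ and the groups $\mathcal B_T$ with $T\ge t$. Add $m$ isolated padding nodes to every graph. Pass from $\mathcal G_t$ to $\mathcal G_{t+1}$ by inserting $\mathcal A_t$ and deleting $\mathcal B_t$, one node at a time. The whole sequence has $n_0$ steps.

For a node $u$ in any of these graphs, let $\boldsymbol\pi_u$ be the vector that lists, for each group, the total weight that row $u$ of $\mathbf P^K$ puts on that group.

**Movement at one level.** Fix $u\in\mathcal A_T$ and $j$ with $T_j=0$. Put $s=4^{r-j}$ and $t_0=s\lfloor T/s\rfloor$. The level-$j$ block of $u$ meets the groups $\mathcal A_T,\mathcal A_{T+s},\mathcal B_{T+2s},\mathcal B_{T+3s}$. All four are present in $\mathcal G_{t_0+2s}$.

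That graph has no edge of level greater than $j$. Indeed, the two indices of such an edge agree in their first $j$ digits. They are therefore both below $t_0+2s$ or both at least $t_0+2s$, so one endpoint is absent.

It follows that all degrees in $\mathcal G_{t_0+2s}$ satisfy
$$1+d_v\le1+2(q+\dots+q^j)\le\frac{2q^j}{1-1/q}.$$
By (2), every edge of the block has weight at least $(1-1/q)/(2q^j)$ in both directions.

Let the *target* be $\mathcal B_{T+2s}$ if $K$ is odd, and $\mathcal A_{T+s}$ if $K$ is even. Half of the $(2q^j)^K$ walks of length $K$ from $u$ in the block end in the target. In $\mathcal G_{t_0+2s}$, the target coordinate of $\boldsymbol\pi_u$ is thus at least $\frac12(1-1/q)^K\ge1/(2e)$.

The target is absent from $\mathcal G_{t_0+3s}$ if $K$ is odd, and from $\mathcal G_{t_0+s}$ if $K$ is even. Between these two graphs $u$ is always present, and $\boldsymbol\pi_u$ travels a distance of at least $1/(2e)$ in the maximum norm.

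**Averaging.** The transitions $\mathcal G_t\to\mathcal G_{t+1}$ just used have $t_0+s\le t<t_0+3s$. Every such $t$ first differs from $T$ in digit $j$. For a fixed $u$, different levels therefore use disjoint steps.

There are $rn_0/8$ pairs $(u,j)$ and $n_0$ steps. Some step thus has
$$\sum_u\|\boldsymbol\pi_u-\boldsymbol\pi_u'\|_\infty\ge\frac r{16e},$$
where $u$ ranges over the non-padding nodes of the smaller graph. Regard this step as a deletion from the larger graph.

Give all nodes in a group the same scalar feature, chosen uniformly from $\{-1,1\}$ and independently across groups. By Jensen's inequality, $\mathbb E|z_u-z_u'|\ge\|\boldsymbol\pi_u-\boldsymbol\pi_u'\|_\infty$. Fix signs for which $\sum_u|z_u-z_u'|\ge r/(16e)$.

**The residual.** Train on the $k$ non-padding nodes of the smaller graph and on $m-k$ padding nodes. Note that $k\le n_0\le\lambda m/1000$. An admissible rule leaves the features of isolated nodes unchanged, so $\Gamma=\sum_u|z_u-z_u'|$. Choose the labels so that $y_uz_u\ge y_uz_u'$.

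Let $\psi(\zeta)=\zeta\phi'(\zeta)$. Apply Lemma A.2 with $g=\sum_u\psi(y_uz_u)$ and $\zeta_u=y_uz_u'$. Give $m_0$ of the padding training nodes feature $\rho$ and label $+1$, and give the others feature $0$. Then $w^\star=1$, and $L(\cdot,\mathcal D')$ equals $f$ up to a constant. On $[-1,1]$,
$$-\psi'(\zeta)=\sigma(-\zeta)\big(1-\zeta\sigma(\zeta)\big)\ge\sigma(-1)^2>1/14.$$
Hence $f'(1)\ge\Gamma/14$, and Lemma A.2 gives $R=\Omega(r^2/(\lambda m))$. ∎

*Remark.* The bound on $\sum_u|z_u-z_u'|$ did not use the row sums. If (2) is relaxed by a factor $\kappa$, this bound only loses a factor $\kappa^K$.

### A.6 Proof of Theorem 4.5

We treat two versions of the rule together. The first has $\eta=\Lambda=1$ and is defined on all graphs. The second is for graphs with at most $n$ nodes, where $n\ge4$, and has $\eta=1-1/\log_2n$ and $\Lambda=2$. In both versions, $(1+d_u)^{1-\eta}\le\Lambda$.

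**Lemma A.3.** For $0<\mu\le1$, the system $s_u=(1+\mu\sum_{v\sim u}s_v)^{-\eta}$ has a unique solution with entries in $(0,1]$. It satisfies
$$s_u\ge\frac1{1+\mu d_u},\qquad\sum_{v\sim u}s_us_v\le\frac{\Lambda d_u}{1+\mu d_u}\le\frac\Lambda\mu.$$
Let $\mathbf s'$ be the solution after deleting a set of edges $\mathcal E_0$, and let $\omega=\sum_{uv\in\mathcal E_0}s_us_v$. Then $\|\mathbf s-\mathbf s'\|_1\le2\mu\omega$.

**The rule.** Let $\mathbf s^{(j)}$ be the solution for $\mu=2^{-j}$. On edges, set
$$\mathbf W_{uv}=3\sum_{j\ge1}2^{-j}\big(s_u^{(j)}s_v^{(j)}\big)^2,$$
and let all other entries of $\mathbf W$ be zero. Let $\tau_u$ be the unique solution of $\tau_u+\sum_{v\ne u}\min\{\tau_u,\mathbf W_{uv}\}=1$. Define
$$\mathbf P_{uv}=\min\{\tau_u,\tau_v,\mathbf W_{uv}\}\quad(u\ne v),\qquad\mathbf P_{uu}=1-\sum_{v\ne u}\mathbf P_{uv}.$$

**Admissibility.** We have $\mathbf P_{uu}\ge\tau_u\ge1/(1+d_u)$, so $\mathbf P$ is symmetric and doubly stochastic. For an edge $uv$, put $D=\max\{d_u,d_v\}$. Then
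$$\mathbf W_{uv}\ge3\sum_{j\ge1}\frac{2^{-j}}{(1+2^{-j}D)^4}\ge3\int_0^1\frac{d\mu}{(1+\mu D)^4}=\frac{1-(1+D)^{-3}}D\ge\frac1{1+D}.$$
This proves (2).

**Stability of $\mathbf W$.** Delete a set of edges $\mathcal E_0$ and fix $\mu$. On a remaining edge,
$$\big|(s_us_v)^2-(s_u's_v')^2\big|\le(s_us_v+s_u's_v')\big(|s_u-s_u'|+|s_v-s_v'|\big).$$
By Lemma A.3, the sum over the remaining edges is at most $(2\Lambda/\mu)\|\mathbf s-\mathbf s'\|_1\le4\Lambda\omega$. The deleted edges contribute at most $\omega$. Each edge gives two matrix entries, so
$$\|\mathbf W-\mathbf W'\|_1\le30\Lambda\sum_{j\ge1}2^{-j}\omega_j,$$
where $\omega_j$ is the value of $\omega$ at $\mu=2^{-j}$.

**Stability of $\mathbf P$.** Put $\mathbf Q_{uv}=\min\{\tau_u,\mathbf W_{uv}\}$ for $v\ne u$, and $\mathbf Q_{uu}=\tau_u$. Row $u$ of $\mathbf Q$ is a probability vector that depends only on row $u$ of $\mathbf W$.

Raising one entry $\mathbf W_{uv}$ by $\delta$ cannot increase $\tau_u$. It therefore raises $\mathbf Q_{uv}$ by at most $\delta$ and raises no other entry of that row. The row thus moves by at most $2\delta$. Changing entries one at a time gives $\|\mathbf Q-\mathbf Q'\|_1\le2\|\mathbf W-\mathbf W'\|_1$.

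Since $\mathbf P_{uv}=\min\{\mathbf Q_{uv},\mathbf Q_{vu}\}$, the off-diagonal part of $\mathbf P$ moves by at most $2\|\mathbf Q-\mathbf Q'\|_1$. The diagonal moves by no more than the off-diagonal part. Hence
$$\|\mathbf P-\mathbf P'\|_1\le8\|\mathbf W-\mathbf W'\|_1.\tag{3}$$

**The three requests.** For node feature unlearning, $\Gamma$ is at most a column sum of $\mathbf P^K$, which equals $1$.

Multiplication by a doubly stochastic matrix does not increase $\|\cdot\|_1$. For any deletion of edges, telescoping therefore gives
$$\Gamma\le\|\mathbf P^K-\mathbf P'^K\|_1\le K\|\mathbf P-\mathbf P'\|_1\le240\Lambda K\sum_{j\ge1}2^{-j}\omega_j.$$
For one edge we have $\omega_j\le1$, and so $\Gamma\le240\Lambda K$.

Deleting a node has the same effect on the other rows as deleting its $d$ edges. In this case, Lemma A.3 gives
$$\sum_{j\ge1}2^{-j}\omega_j\le\Lambda\sum_{j\ge1}\frac d{2^j+d}\le\Lambda\int_0^\infty\frac d{2^x+d}\,dx=\Lambda\log_2(d+1).$$
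Taking $\Lambda=1$ yields the stated constants. The residual bounds follow from Proposition 4.1.

**Computation.** In the second version, the fixed-point iteration contracts by the factor $\eta$ in logarithmic coordinates (see A.9). Started from the all-one vector, it has initial error at most $\ln n$ and reaches error $n^{-3}$ in $O(\log^2n)$ rounds. Run it for each $j\le\lceil3\log_2n\rceil$, and use the all-one vector for larger $j$. Each $\tau_u$ is found by sorting.

All iterates satisfy $s_u\ge1/(1+\mu d_u)$, so the computed matrix is admissible and doubly stochastic. Every entry of $\mathbf W$ has error $O(n^{-3})$. By (3), the computed matrix is within $O(1/n)$ of $\mathbf P$ in $\|\cdot\|_1$. This adds at most $O(K/n)$ to the bounds for edge and node unlearning. ∎

### A.7 Proof of Lemma A.1

In both constructions, a node $o$ is joined to the centers of $p$ stars, each with $q\ge4$ leaves. The $pq=NS$ leaves are the nodes in the statement. Consider the walk with transition matrix $\mathbf P$, started at a leaf. At time $1$ it is at the center with probability $1/2$. From any node of a star, it moves to a leaf and then to the center with probability at least $1/4$.

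**Node feature unlearning.** Take $p=d$ and $q=N$. Every transition into $o$ has probability at most $1/2$, so at any time the walk is at $o$ with probability at most $1/2$. At any time $j\ge1$, it is therefore at a center with probability at least $1/8$.

The probability $\xi$ of being at $o$ at time $K$ is the same for all starting leaves, and
$$\frac1{12N}\le\frac1{8(q+2)}\le\xi\le\frac12.$$
Give $o$ the feature $(\theta/\xi,0)$ and all other nodes the feature $(0,\beta/(1-\xi))$. The request erases the features of $o$.

**Edge and node unlearning.** Take $(p,q)=(1,KN)$ for edge unlearning and $(p,q)=(d/2,2KN)$ for node unlearning. Also join $o$ to $p$ nodes of a clique of size $4K+p$. Let $U$ consist of $o$ and the clique, and let $\xi$ be the probability of being in $U$ at time $K$.

The walk stays in its star through time $K$ with probability at least $1-K/(q+2)\ge1/2$. For each $1\le j\le K-1$, it is therefore at the center at time $j$, without having left the star, with probability at least $1/8$. So it first reaches $o$ at time $j+1$ with probability at least $1/(12q)$.

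From $o$, it enters the clique with probability at least $1/3$. It then stays there for $K$ steps with probability at least $3/4$. Summing over the disjoint first-arrival events gives
$$\xi\ge\frac{K-1}{48q}\ge\frac1{192N}.$$
Give the nodes of $U$ the feature $(\theta/\xi,\beta)$ and all other nodes the feature $(0,\beta)$. These lie in the unit ball, since $|\theta/\xi|\le1/2$. The request deletes the edge from $o$ to the single center, or the node $o$, which has degree $d$. In both cases it disconnects the stars from $U$. ∎

### A.8 Proof of Lemma A.2

Since $\lambda m\ge1000$, we have $m_0\le4.001\lambda m$. The equation for $\rho$ reads $m_0\rho\,\sigma(-\rho)=\lambda m+g$. Its right-hand side lies between $0.999\lambda m$ and $1.001\lambda m$. Its left-hand side is zero at $\rho=0$ and exceeds $1.07\lambda m$ at $\rho=1$, so a solution exists. As $\sigma(-\rho)\le1/2$, it satisfies $\rho\ge0.49$.

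The formula for $f'(1)$ follows by substitution, and it gives $|f'(1)|\le2k$. Since $\lambda m\le f''\le3\lambda m$,
$$\frac{|f'(1)|}{3\lambda m}\le|u^--1|\le0.002.$$
We have $-\phi'''(s)=\phi''(s)\tanh(s/2)\ge0.04$ on $[0.48,1.01]$, and $|\phi'''|\le1/4$ everywhere. Between $1$ and $u^-$, therefore,
$$-f'''\ge4\lambda m\cdot0.49^3\cdot0.04-k/4\ge\lambda m/100.$$
Taylor's theorem now gives $|f'(u^-)|\ge\lambda m(u^--1)^2/200\ge f'(1)^2/(1800\lambda m)$. ∎

### A.9 Proof of Lemma A.3

In the variables $x_u=\ln s_u\le0$, the system asks for a fixed point of the map with coordinates $-\eta\ln(1+t_u)$, where $t_u=\mu\sum_{v\sim u}e^{x_v}\le\mu d_u$. The absolute row sums of its Jacobian are
$$\frac{\eta\,t_u}{1+t_u}\le\frac{\eta\,d_u}{1+d_u}.$$
The map is thus a contraction of the nonpositive orthant in the maximum norm. This proves existence and uniqueness.

The first two estimates follow from $s_u=(1+t_u)^{-\eta}$ and
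$$\mu\sum_{v\sim u}s_us_v=(1+t_u)^{1-\eta}\,\frac{t_u}{1+t_u}.$$

For the last claim, let $F(s)=s-s^{1-1/\eta}$, so that $F'\ge1$. The system is equivalent to $F(s_u)+\mu\sum_{v\sim u}s_us_v=0$. Subtract the equations for the two graphs, multiply by $\varepsilon_u=\operatorname{sign}(s_u-s_u')$, and sum over $u$. This yields
$$\sum_u|F(s_u)-F(s_u')|+\mu\sum_{uv\in\mathcal E\setminus\mathcal E_0}(\varepsilon_u+\varepsilon_v)(s_us_v-s_u's_v')=-\mu\sum_{uv\in\mathcal E_0}(\varepsilon_u+\varepsilon_v)s_us_v.$$
If $\varepsilon_u+\varepsilon_v>0$, then $s_u\ge s_u'$ and $s_v\ge s_v'$. If $\varepsilon_u+\varepsilon_v<0$, both inequalities are reversed. Every term of the second sum is therefore nonnegative. The first sum is at least $\|\mathbf s-\mathbf s'\|_1$, and the right-hand side is at most $2\mu\omega$. ∎
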